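# Team Optimality Conditions for Distributed Stochastic Differential Decision Systems with Relaxed Strategies: A Short Proof of Necessity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous and Ahmed gave a minimum principle for nonlinear stochastic differential systems operated by several decision makers with different information: each component of a team optimal relaxed strategy minimizes a conditional Hamiltonian.

We give a short proof for continuously differentiable data with Lipschitz dynamics and pay-off gradients of linear growth. One contraction estimate yields the state, its dependence on the strategy, and the adjoint process. An exact formula for the pay-off increment then yields the principle. The proof uses no variational process, transition operator, Itô formula, or existence theorem for backward equations. For nonanticipative information structures the diffusion may be controlled and degenerate. Feedback information structures are covered when the diffusion is uncontrolled, the data are continuous in the actions, and a density condition holds. Examples show that neither the growth condition nor the density condition can be omitted.

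**Index Terms.** Team Optimality, Decentralized Information, Stochastic Minimum Principle, Relaxed Strategies, Contraction Mapping.

## I. Introduction

The stochastic minimum principle describes an optimal control through a forward equation, a backward equation and the minimization of a Hamiltonian. For a single decision maker the theory is classical [1]–[4]. In a team, several decision makers share one pay-off but act on different information [5], [6]. Charalambous and Ahmed [7], building on [8], extended the principle to teams governed by nonlinear Itô equations. Their central result, from which they draw their other necessary conditions, is [7, Theorem 6]. The present paper gives a simpler proof of it.

**Team Game Optimality Conditions**

The theorem attaches a single adjoint process to an optimal relaxed strategy. It asserts that each decision maker minimizes the conditional expectation of the resulting Hamiltonian, given its own information. Part (I) concerns information that does not depend on the strategies. Part (II) concerns feedback information, with an uncontrolled diffusion and a density hypothesis.

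Both parts appear below as Theorem 1. We state two hypotheses on which [7] relies without listing them in that theorem. The first is linear growth of the pay-off gradients, without which the theorem is false. The second, used only in Part (II), is continuity of the running cost in the actions. Remark 1 compares the hypotheses in detail.

**Earlier Derivations**

The usual derivation by convex perturbation [2], [7]–[9] has four components:

1. a Gronwall estimate for the perturbed state;
2. a variational equation, with a proof that the difference quotients of the state converge to its solution;
3. a construction of the adjoint process, through a random transition operator or the theory of backward equations;
4. Itô's product rule, with a check that the resulting local martingales have mean zero.

The second component can be bypassed by an increment formula, an idea that goes back to Rozonoer [10]. The formula is familiar from sufficiency proofs, including the one in [7]. Kerimkulov, Šiška and Szpruch [11, Lemma 2.3] use it to estimate the pay-off increment. They retain the other three components, and assume bounded second derivatives and a diffusion affine in the state.

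The closest functional setting is that of Backhoff and Silva [12]. They identify adjoint processes with Lagrange multipliers, and deduce the principle from multiplier theory for linear dynamics. The identity in Lemma 2 below is their Proposition 3.1, which we prove without Itô's formula. Solving backward equations by duality is the transposition method of Lü and Zhang [13]. Applying the Riesz theorem to drift–diffusion pairs is taken from [7], [8], and the exponentially weighted norm is Bielecki's [14].

Our contribution is an arrangement of these ideas in which most of the usual work disappears. Its features are the following.

**(a)** The unknown is the drift–diffusion pair of the state. The single inequality (5) then replaces components 1 and 3.

**(b)** Fubini's theorem and the Itô isometry replace component 4.

**(c)** Only two scalar functions are expanded, the Hamiltonian and the terminal cost. Component 2 is not needed, and one continuous derivative suffices.

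Section II formulates the problem. Section III constructs the state and adjoint processes. Section IV proves the theorem, and Section V treats regular strategies.

## II. Team Games with Relaxed Strategies

Let $W$ be an $m$-dimensional Brownian motion, and let $x_0$ be an independent square integrable random vector in $\mathbb R^n$. Let $\mathbb F=\{\mathbb F_t:t\in[0,T]\}$ be the filtration they generate. As in [7], all filtrations are taken complete and right continuous, and *adapted* means progressively measurable. Matrices carry the trace inner product.

Besides the elementary properties of the Itô integral, we use two standard facts from stochastic analysis.

- **Martingale representation** [15, Ch. III, §4]. Every square integrable $\mathbb F_T$-measurable vector $\zeta$ equals $\mathbb E\{\zeta|\mathbb F_0\}+\int_0^TQ\,dW$ for some adapted $Q$ with $\mathbb E\int_0^T|Q|^2dt<\infty$.
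- **Optional projection** [16, Ch. VI]. Let $\mathcal G$ be a filtration and $D$ a measurable process with $\mathbb E\int_0^T|D|dt<\infty$. There is a $\mathcal G$-adapted process $\widehat D$ such that $\widehat D(t)=\mathbb E\{D(t)|\mathcal G_t\}$ a.s., for almost every $t$.

### A. Distributed System and Pay-off Functional

Decision maker (DM) $i\in\{1,\dots,N\}$ acts in a compact metric space $(\mathbb A^i,d)$, and $\mathbb A=\prod_i\mathbb A^i$. For a filtration $\mathcal G\subset\mathbb F$, let $\mathbb U^i(\mathcal G)$ be the set of $\mathcal G$-adapted processes with values in the probability measures $\mathcal M_1(\mathbb A^i)$. These are the *relaxed* strategies. A strategy is *regular* if its values are Dirac measures, and we then identify it with an $\mathbb A^i$-valued process.

For a function $g$ on $\mathbb A$ and $u=(u^1,\dots,u^N)$, write $g(u_t)=\int g\,d(u_t^1\otimes\cdots\otimes u_t^N)$. This is affine in each $u^i$ separately. The tuple without its $i$th entry is denoted by $u^{-i}$. The state $x^u$ and the pay-off are defined by

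$$dx(t)=f(t,x(t),u_t)\,dt+\sigma(t,x(t),u_t)\,dW(t),\qquad x(0)=x_0,\tag{1}$$

$$J(u)=\mathbb E\Big\{\int_0^T\ell(t,x^u(t),u_t)\,dt+\varphi(x^u(T))\Big\}.\tag{2}$$

Put $F=(f,\sigma)$, with values in $\mathbb R^n\times\mathbb R^{n\times m}$. We often suppress the time argument.

**Assumptions 1.** The maps $F,\ell,\varphi$ are Borel, and continuously differentiable in $x$. There are $L>0$ and $K\in L^2([0,T])$ such that, for all $(t,x,a)$:

- **(A1)** $|F_x|\le L$ in operator norm;
- **(A2)** $|F|\le K(t)(1+|x|)$ and $|\ell|\le K(t)^2(1+|x|^2)$;
- **(A3)** $|\ell_x|\le K(t)(1+|x|)$ and $|\varphi_x|\le L(1+|x|)$.

By dominated convergence, these properties persist when $a$ is replaced by a probability measure.

### B. Information Structures and Optimality

**Nonanticipative information.** Each DM has a fixed filtration $\mathcal G^i\subset\mathbb F$. The admissible class is $\mathbb U=\prod_i\mathbb U^i(\mathcal G^i)$.

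**Feedback information.** DM $i$ observes $z^i(t)=h^i(t,x^u)$, where $h^i$ is a measurable nonanticipative functional. Let $\mathcal G^{i,u}$ be the filtration of $z^i$. The admissible class $\mathbb U^z$ consists of the $\mathbb F$-adapted tuples $u$ with $u^i\in\mathbb U^i(\mathcal G^{i,u})$ for every $i$.

A strategy is *team optimal* if it minimizes $J$ over the admissible class. A strategy in $\mathbb U$ is *person-by-person optimal* if no change of a single component lowers $J$.

For feedback information we need further hypotheses. The *vague topology* on $\mathbb U^i(\mathcal G)$ is generated by the maps $u^i\mapsto\mathbb E\int_0^T\phi_t(u^i_t)dt$, where $\phi$ is an integrable $\mathcal G$-adapted $C(\mathbb A^i)$-valued process.

**Assumptions 2.**

- **(E1)** $\sigma$ does not depend on the actions, and $f,\ell$ are continuous in the actions.
- **(E2)** There are fixed filtrations $\mathcal F^i\subset\mathbb F$ such that $\mathcal G^{i,u}\subset\mathcal F^i$ for all $u\in\mathbb U^z$, and $\mathbb U^z$ is vaguely dense in $\overline{\mathbb U}=\prod_i\mathbb U^i(\mathcal F^i)$.

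**Remark 1.** Conditions (A1) and (A2) follow from the standing Assumptions 1–3 of [7]. A bound of the type (A3) appears in [7, Theorems 4 and 5] but not in Theorem 6. Example 1 shows that it cannot be omitted there.

The class $\overline{\mathbb U}$ is introduced in [7] for an uncontrolled invertible diffusion and a drift continuous in the actions. We do not need invertibility. Continuity of $\ell$ in the actions is not listed in [7], whose proof of Part (II) instead invokes vague continuity of $J$. We prove the continuity property that is needed, and make no claim about Part (II) for discontinuous $\ell$.

Condition (E2) is Assumption 5 of [7], with $\overline{\mathbb U}$ understood as the class of all strategies adapted to the fixed filtrations. If the feedback constraint were retained in $\overline{\mathbb U}$, density would be vacuous and Part (II) would fail, by Example 2.

## III. Existence of the State and Adjoint Processes

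Assumptions 1 hold throughout this section. Let $\mathbb V$ be the Hilbert space of square integrable $\mathbb F$-adapted pairs $v=(b,\Sigma)$ with values in $\mathbb R^n\times\mathbb R^{n\times m}$. Its inner product is $(v,w)=\mathbb E\int_0^T\langle v,w\rangle dt$. The semimartingale with *intensity* $v$ is

$$Sv(t)=\int_0^tb\,ds+\int_0^t\Sigma\,dW.\tag{3}$$

The Cauchy–Schwarz inequality and the Itô isometry give

$$\mathbb E|Sv(t)|^2\le(1+T)\,\mathbb E\int_0^t|v|^2ds.\tag{4}$$

Set $\lambda=4L^2(1+T)$ and $\|v\|_\lambda^2=\mathbb E\int_0^Te^{-\lambda t}|v|^2dt$. This norm is equivalent to the unweighted one. Multiplying (4) by $e^{-\lambda t}$ and integrating in $t$ gives

$$L\,\|Sv\|_\lambda\le\tfrac12\|v\|_\lambda.\tag{5}$$

**Lemma 1 (State).** For every $\mathbb F$-adapted strategy $u$, equation (1) has a unique continuous adapted solution with $\sup_t\mathbb E|x^u(t)|^2<\infty$. If $u^o$ is another such strategy, with state $x^o$, then

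$$\sup_t\mathbb E|x^u(t)-x^o(t)|^2\le C\,\mathbb E\int_0^T|F(x^o,u)-F(x^o,u^o)|^2dt,\tag{6}$$

where $C$ depends only on $L$ and $T$.

*Proof.* Equation (1) says that $x=x_0+Sv$, where $v$ is a fixed point of $v\mapsto F(x_0+Sv,u)$. This map sends $\mathbb V$ into itself by (A2) and (4). It is a $\frac12$-contraction by (A1) and (5). Denote its fixed point by $v^u$, and write $v^o=v^{u^o}$. Inserting $F(x^o,u)$ between $v^u=F(x^u,u)$ and $v^o=F(x^o,u^o)$ gives

$$\|v^u-v^o\|_\lambda\le\tfrac12\|v^u-v^o\|_\lambda+\|F(x^o,u)-F(x^o,u^o)\|_\lambda .$$

Since $x^u-x^o=S(v^u-v^o)$, estimate (4) yields (6). ∎

The next lemma identifies backward equations with the transpose of $S$. As usual, the first component of a solution is taken in its continuous version.

**Lemma 2 (Transposition).** Let $\xi$ be a square integrable $\mathbb F_T$-measurable vector and $g$ a square integrable adapted process, both $\mathbb R^n$-valued. A pair $p=(\psi,Q)\in\mathbb V$ solves $d\psi=-g\,dt+Q\,dW$, $\psi(T)=\xi$, if and only if

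$$(p,v)=\mathbb E\Big\{\langle\xi,Sv(T)\rangle+\int_0^T\langle g,Sv\rangle dt\Big\},\qquad\forall v\in\mathbb V.\tag{7}$$

*Proof.* A solution satisfies

$$\psi(t)=\mathbb E\Big\{\xi+\int_t^Tg\,ds\,\Big|\,\mathbb F_t\Big\},\qquad \xi+\int_0^Tg\,ds=\psi(0)+\int_0^TQ\,dW.$$

For $v=(b,0)$, Fubini's theorem turns the right side of (7) into

$$\mathbb E\int_0^T\Big\langle\xi+\int_t^Tg\,ds,\;b(t)\Big\rangle dt=\mathbb E\int_0^T\langle\psi,b\rangle dt.$$

For $v=(0,\Sigma)$, the process $Sv$ is a martingale starting at zero. By the Itô isometry, the right side of (7) is

$$\mathbb E\Big\langle\xi+\int_0^Tg\,ds,\;Sv(T)\Big\rangle=\mathbb E\int_0^T\langle Q,\Sigma\rangle dt.$$

Thus every solution satisfies (7). Conversely, martingale representation of $\xi+\int_0^Tg\,ds$ supplies $\psi(0)$ and $Q$, and hence a solution. Since (7) determines $p$, any pair satisfying (7) is this solution. ∎

For $p=(\psi,Q)$, define the Hamiltonian

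$$\mathbb H(t,x,p,\nu)=\langle p,F(t,x,\nu)\rangle+\ell(t,x,\nu)=\langle\psi,f\rangle+\operatorname{tr}(Q^*\sigma)+\ell .$$

The adjoint equation of a strategy $u^o$ with state $x^o$ is

$$d\psi(t)=-\mathbb H_x(t,x^o(t),p(t),u^o_t)\,dt+Q(t)\,dW(t),\qquad\psi(T)=\varphi_x(x^o(T)).\tag{8}$$

**Lemma 3 (Adjoint).** Equation (8) has a unique solution $p\in\mathbb V$.

*Proof.* Put $Bv=F_x(x^o,u^o)Sv$. Since $\mathbb H_x=F_x^*p+\ell_x$, Lemma 2 shows that (8) is equivalent to

$$(p,(I-B)v)=\mathbb E\Big\{\langle\varphi_x(x^o(T)),Sv(T)\rangle+\int_0^T\langle\ell_x(x^o,u^o),Sv\rangle dt\Big\},\qquad\forall v\in\mathbb V.$$

The right side is a bounded linear functional of $v$, by (A3) and (4). By (5), $\|Bv\|_\lambda\le\frac12\|v\|_\lambda$, so $I-B$ has a bounded inverse. The Riesz theorem gives exactly one $p$. ∎

## IV. Optimality Conditions for Relaxed Strategies

Fix a strategy $u^o$ with state $x^o$ and adjoint $p$, and abbreviate $H(x,\nu)=\mathbb H(t,x,p(t),\nu)$. For any other strategy $u$, put $y=x^u-x^o=S(v^u-v^o)$. Substitute $\ell(x^u,u)=H(x^u,u)-\langle p,v^u\rangle$ in (2), do the same for $u^o$, and evaluate $(p,v^u-v^o)$ by (7). This gives the exact increment formula

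$$\begin{aligned}J(u)-J(u^o)={}&\mathbb E\int_0^T\Big[H(x^u,u)-H(x^o,u^o)-\langle H_x(x^o,u^o),y\rangle\Big]dt\\&+\mathbb E\Big[\varphi(x^u(T))-\varphi(x^o(T))-\langle\varphi_x(x^o(T)),y(T)\rangle\Big].\end{aligned}\tag{9}$$

### A. Necessary Conditions

For $\nu\in\mathcal M_1(\mathbb A^i)$, denote the change of the Hamiltonian under a deviation of DM $i$ by

$$\Delta^i(t,\nu)=\mathbb H(t,x^o(t),p(t),u_t^{-i,o},\nu)-\mathbb H(t,x^o(t),p(t),u_t^o).$$

By (A2), $|\Delta^i|$ is bounded uniformly in $\nu$ by a $dt\times d\mathbb P$-integrable process.

**Theorem 1 (Necessary conditions for team optimality).** Suppose Assumptions 1 hold.

**(I)** If $u^o$ is team optimal in $\mathbb U$, then the following statements hold.

**(1)** The adjoint equation (8) has a unique solution $p=(\psi^o,Q^o)\in\mathbb V$. It is the intensity of the square integrable semimartingale $m^o=Sp$, which starts at zero.

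**(2)** For every $u\in\mathbb U$,

$$\sum_{i=1}^N\mathbb E\int_0^T\Delta^i(t,u_t^i)\,dt\ge0.\tag{10}$$

**(3)** For every $i$ and every $\nu\in\mathcal M_1(\mathbb A^i)$, for almost every $t$, almost surely,

$$\mathbb E\big\{\mathbb H(t,x^o(t),p(t),u_t^{-i,o},\nu)\,\big|\,\mathcal G_t^i\big\}\ge\mathbb E\big\{\mathbb H(t,x^o(t),p(t),u_t^o)\,\big|\,\mathcal G_t^i\big\}.\tag{11}$$

**(II)** Suppose Assumptions 2 also hold and $u^o$ is team optimal in $\mathbb U^z$. Then (1)–(3) hold with $\mathcal G^i=\mathcal G^{i,u^o}$. Moreover, (10) holds for all $u\in\overline{\mathbb U}$, and in particular for all $u\in\mathbb U^z$.

*Proof of Part (I).* **(1)** This is Lemma 3.

**(2)** We show that each term of (10) is nonnegative. Fix $i$ and $u^i$. For $\varepsilon\in\{1,\frac12,\frac13,\dots\}$ put

$$u^\varepsilon=\big(u^{-i,o},\,u^{i,o}+\varepsilon(u^i-u^{i,o})\big)\in\mathbb U,\qquad y_\varepsilon=x^{u^\varepsilon}-x^o.$$

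Only one component varies, so $F(x,u^\varepsilon)$ and $H(x,u^\varepsilon)$ are affine in $\varepsilon$. In particular, (6) gives $\sup_t\mathbb E|y_\varepsilon(t)|^2\le C'\varepsilon^2$. Adding and subtracting $H(x^o,u^\varepsilon)$ in (9), we obtain

$$0\le\frac{J(u^\varepsilon)-J(u^o)}{\varepsilon}=\mathbb E\int_0^T\Delta^i(t,u^i_t)\,dt+\mathbb E\int_0^T\Big\langle r_\varepsilon,\frac{y_\varepsilon}{\varepsilon}\Big\rangle dt+\mathbb E\Big\langle\rho_\varepsilon,\frac{y_\varepsilon(T)}{\varepsilon}\Big\rangle,\tag{12}$$

where

$$r_\varepsilon=\int_0^1H_x(x^o+\theta y_\varepsilon,u^\varepsilon)\,d\theta-H_x(x^o,u^o),$$

$$\rho_\varepsilon=\int_0^1\varphi_x\big(x^o(T)+\theta y_\varepsilon(T)\big)\,d\theta-\varphi_x(x^o(T)).$$

The factors $y_\varepsilon/\varepsilon$ and $y_\varepsilon(T)/\varepsilon$ are bounded in $L^2$. It therefore suffices to show that $r_\varepsilon$ and $\rho_\varepsilon$ tend to zero in $L^2$.

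Since $\sum\varepsilon^2<\infty$, the process $Y=(\sum_\varepsilon|y_\varepsilon|^2)^{1/2}$ satisfies $\sup_t\mathbb EY(t)^2<\infty$. Wherever $Y$ is finite, $y_\varepsilon\to0$. Now $\varphi_x$ is continuous, and $H_x(x,u^\varepsilon)$ is continuous in $x$ and affine in $\varepsilon$. Hence $r_\varepsilon\to0$ a.e. and $\rho_\varepsilon\to0$ a.s. By (A1) and (A3),

$$|r_\varepsilon|\le2L|p|+2K(1+|x^o|+Y),\qquad|\rho_\varepsilon|\le2L\big(1+|x^o(T)|+Y(T)\big).$$

Both bounds are square integrable. Dominated convergence in (12) gives

$$\mathbb E\int_0^T\Delta^i(t,u_t^i)\,dt\ge0,\qquad\forall u^i\in\mathbb U^i(\mathcal G^i).\tag{13}$$

**(3)** Let $\widehat D(t)$ be a $\mathcal G^i$-adapted version of $\mathbb E\{\Delta^i(t,\nu)|\mathcal G^i_t\}$. The strategy equal to $\nu$ on $\{\widehat D<0\}$ and to $u^{i,o}$ elsewhere belongs to $\mathbb U^i(\mathcal G^i)$. For this strategy, (13) reads $\mathbb E\int_0^T\min(\widehat D,0)\,dt\ge0$. Hence $\widehat D\ge0$ almost everywhere, which is (11). ∎

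Only unilateral deviations were used, so we have also proved the following.

**Corollary 1 (Person-by-person optimality).** Under Assumptions 1, every person-by-person optimal $u^o\in\mathbb U$ satisfies statements (1)–(3) of Theorem 1 and inequality (13).

### B. Feedback Information Structures

Part (II) reduces to Part (I) once we know that a feedback optimum is optimal in $\overline{\mathbb U}$. The first assertion below is the classical chattering argument (see, e.g., [17]), applied to one DM at a time.

**Lemma 4.** Suppose Assumptions 1 and (E1) hold.

**(a)** For any fixed filtrations, $J$ has the same infimum over regular strategies as over relaxed strategies.

**(b)** If (E2) also holds, then $\inf_{\mathbb U^z}J=\inf_{\overline{\mathbb U}}J$.

*Proof.* Write $u^{(k)}\Rightarrow u$ if, almost surely, $u_t^{(k)}(da)dt\to u_t(da)dt$ weakly on $[0,T]\times\mathbb A$. All these measures have time marginal $dt$. The convergence therefore extends, by density, to test functions in $L^1([0,T];C(\mathbb A))$. We first show that

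$$u^{(k)}\Rightarrow u\quad\text{implies}\quad J(u^{(k)})\to J(u).\tag{14}$$

Let $x_k$ and $x$ be the corresponding states. Since $\sigma$ is uncontrolled, $x_k-x=Sw_k+e_k$, where

$$w_k=F(x_k,u^{(k)})-F(x,u^{(k)}),\qquad e_k(t)=\int_0^t\big[f(x,u^{(k)})-f(x,u)\big]ds.$$

For each $t$ we have $e_k(t)\to0$ a.s. and $|e_k(t)|\le2\int_0^TK(1+|x|)ds\in L^2(\Omega)$. By (5), $\|w_k\|_\lambda\le\frac12\|w_k\|_\lambda+L\|e_k\|_\lambda$, so $w_k\to0$ in $\mathbb V$. Thus $\mathbb E|x_k(t)-x(t)|^2$ is bounded in $(k,t)$ and tends to zero for each $t$.

By (A3), replacing $x_k$ with $x$ in $J(u^{(k)})$ causes an error tending to zero. Finally, $\int_0^T\ell(x,u^{(k)})dt\to\int_0^T\ell(x,u)dt$ a.s., and (A2) supplies an integrable bound. This proves (14).

**(a)** Fix $u$ and $i$. Partition $\mathbb A^i$ into finitely many Borel cells of diameter at most $1/k$, and choose a point in each. Divide $[0,T]$ into $k$ equal intervals. On the first interval play a fixed action. On each later interval play the chosen points in turn, each for a time equal to the mass that $u^i_t(da)dt$ gave its cell during the preceding interval.

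This defines a regular strategy $\alpha^{(k)}$ adapted to the filtration of DM $i$. Apart from a mass $T/k$, the construction moves $u^i_t(da)dt$ by at most $2T/k$ in time and $1/k$ in action. Hence $\delta_{\alpha^{(k)}_t}(da)dt\to u_t^i(da)dt$ weakly.

For continuous $\phi$, the function $(t,a^i)\mapsto\phi(t,u_t^{-i},a^i)$ lies in $L^1([0,T];C(\mathbb A^i))$, so $(u^{-i},\alpha^{(k)})\Rightarrow u$. By (14), $u^i$ can be made regular with an arbitrarily small change in $J$. Do this successively for $i=1,\dots,N$.

**(b)** Let $\alpha\in\overline{\mathbb U}$ be regular. Apply (E2) with the test functions $a\mapsto d(a,\alpha_t^i)$ to obtain $u^{(k)}\in\mathbb U^z$ such that

$$\mathbb E\sum_{i=1}^N\int_0^T\!\!\int_{\mathbb A^i}d(a,\alpha^i_t)\,u_t^{(k),i}(da)\,dt\le2^{-k}.$$

The variables under the expectation then tend to zero a.s., so $u^{(k)}\Rightarrow\alpha$. By (14), $\inf_{\mathbb U^z}J\le J(\alpha)$. The assertion follows from (a) and the inclusion $\mathbb U^z\subset\overline{\mathbb U}$. ∎

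*Proof of Theorem 1, Part (II).* By Lemma 4, $u^o$ is optimal in $\overline{\mathbb U}$. It is therefore optimal in the subclass $\prod_i\mathbb U^i(\mathcal G^{i,u^o})$, which contains it. Both classes are defined by fixed filtrations, so Part (I) applies to both. ∎

### C. Role of the Hypotheses

**Example 1 ((A3) cannot be omitted).** Take $n=m=T=1$, $x_0=0$, $f=\ell=0$, $\sigma=1$ and $\varphi(x)=\sin(e^{x^2})$. Assumptions 1–3 of [7] hold, and every strategy is optimal. A solution of (8) in $\mathbb V$ would make $\varphi_x(W(1))$ square integrable. But $2xe^{x^2}\cos(e^{x^2})$ is not square integrable under the standard Gaussian law.

**Example 2 ((E2) cannot be omitted).** Take $N=1$, $\mathbb A=[0,1]$, $T=2$, $x_0=0$, and a state $x=(X_1,X_2)$ with

$$dX_1=a\,1_{\{t<1\}}dt+dW_1,\qquad dX_2=dW_2.$$

Nothing is observed before time 1. From then on the observation is $z=X_2(1)1_{\{X_1(1)>0\}}$. Let $\varphi=0$, and let $\ell=a/20$ for $t<1$ and $\ell=aX_2$ for $t\ge1$. Assumptions 1 and (E1) hold.

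A feedback strategy is deterministic on $[0,1)$; let $\mu\in[0,1]$ be its average action there. Afterwards the best action is $1_{\{z<0\}}$. The resulting pay-off is $\mu/20-\Phi(\mu)/\sqrt{2\pi}$, where $\Phi$ is the standard normal distribution function. This is strictly decreasing on $[0,1]$, so the optimal strategy plays $a=1$ on $[0,1)$.

However, the first component of $\psi$ vanishes. On $[0,1)$ the Hamiltonian therefore depends on $a$ only through $a/20$, and (11) fails.

## V. Optimality Conditions for Regular Strategies

Lemma 4(a) shows that, under (E1), a regular optimum is also a relaxed optimum. Theorem 1 thus gives the following.

**Corollary 2 (Necessary conditions).** Suppose Assumptions 1 and (E1) hold. If $u^o$ is optimal among the regular strategies in $\mathbb U$, then it satisfies statements (1)–(3) of Theorem 1. In particular, (11) holds with $\nu=\delta_a$ for every $a\in\mathbb A^i$.

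Formula (9) also gives a converse.

**Theorem 2 (Sufficient conditions).** Suppose Assumptions 1 hold, each $\mathbb A^i$ is a compact convex subset of a Euclidean space, and $\varphi$ is convex. Let $u^o\in\mathbb U$ be regular, with adjoint $p$. Suppose that $(x,a)\mapsto\mathbb H(t,x,p(t),a)$ is jointly convex and continuously differentiable for almost every $(t,\omega)$. If (11) holds, then $u^o$ is team optimal in $\mathbb U$.

*Proof.* Let $u\in\mathbb U$, and let $\bar u^i_t$ be the mean of $u^i_t$. By (9) and convexity,

$$J(u)-J(u^o)\ge\mathbb E\int_0^T\sum_{i=1}^N\big\langle H_{a^i}(x^o,u^o),\,\bar u^i-u^{i,o}\big\rangle dt.\tag{15}$$

Condition (11) gives (13) for regular strategies with finitely many values. By dominated convergence, (13) then holds for all regular strategies. Apply it to the $\mathbb A^i$-valued process $u^{i,o}+\varepsilon(\bar u^i-u^{i,o})$ and divide by $\varepsilon$.

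As $\varepsilon\downarrow0$, the difference quotients decrease to the $i$th summand in (15). By monotone convergence, that summand is integrable and has nonnegative integral. ∎

**Remark 2.** The corresponding statements in [7] have fewer restrictions, and do not hold in that generality.

*Necessity.* Theorem 9 of [7] allows a controlled diffusion. Take $N=1$, $\mathbb A=[-1,1]$, $dx=a\,dW$, $x_0=0$, $\varphi(x)=x^2$ and $\ell=-a^2/2$. A regular strategy has pay-off $\frac12\mathbb E\int_0^Tu_t^2dt$, so $u^o=0$ is the regular optimum. Its adjoint is $p=0$, and $H=-a^2/2$ is not minimized at $0$. This is the known reason for Peng's second-order adjoint [3], [4]; see also [18] on the gap between the regular and relaxed problems.

*Sufficiency.* Theorems 7 and 9 of [7] do not require differentiability in the actions. Take $N=2$, $\mathbb A^i=[0,1]$, $f=\sigma=\varphi=0$, and the convex running cost $\ell(a,b)=2|a-b|-a$. The constant strategy $(0,0)$ satisfies (11) and has pay-off $0$, whereas $(1,1)$ has pay-off $-T$.

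Neither example affects Theorem 1.

## VI. Conclusions and Future Work

Under Assumptions 1, the necessary conditions for relaxed team optimality with nonanticipative information follow from the contraction estimate (5), the transposition identity (7), and one passage to the limit. The state is never differentiated with respect to the strategy. Under Assumptions 2, the same estimate and a chattering argument extend the conditions to feedback information.

Two directions are not addressed here.

**(F1)** The noise enters through an isometry and a representation theorem. This suggests carrying the argument over to systems with jumps, as studied in [8].

**(F2)** In Example 2, the adjoint equation does not account for the effect of an action on later information. It would be useful to have an equally short derivation of conditions that capture this effect without a density hypothesis.
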